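# Convergence of the two-step modulus-based method for vertical nonlinear complementarity problems with weakly diagonally dominant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-step modulus-based matrix splitting method of Guo, Lu and Zheng is known to converge for uniquely solvable vertical nonlinear complementarity problems with $H_+$-matrices whose splittings are ordered entrywise. We study the same method when the system matrices have nonnegative diagonals and are only weakly diagonally dominant after a common scaling. The nonlinear terms are separable, nondecreasing and Lipschitz. The matrices may be singular and the solution need not be unique. Assuming a strict dominance condition on the pair of averaged splitting matrices, we give two parameter ranges in which the method converges globally if and only if the problem is solvable. The first requires a compatibility condition on the splittings and contains the earlier theorem. The second requires no compatibility, but a parameter of order $n$, independent of any dominance margin of the system matrices. In the second range the residuals of a solvable problem are summable. The order $n$ cannot be lowered, even for the two-step Gauss–Seidel method with two $M$-matrices.

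**Keywords:** vertical nonlinear complementarity problem; two-step method; modulus-based method; weak diagonal dominance

**Mathematics Subject Classification:** 65F10, 90C33, 47H09

## 1. Introduction

Given $M_1,\dots,M_s\in\mathbb R^{n\times n}$ and maps $u_1,\dots,u_s:\mathbb R^n_+\to\mathbb R^n$, the vertical nonlinear complementarity problem (VNCP) asks for $z\ge0$ with

$$\min\{z,r_1(z),\dots,r_s(z)\}=0,\qquad r_i(z)=M_iz+u_i(z). \tag{1.1}$$

All minima and inequalities are entrywise. Constant maps $u_i$ give the vertical linear complementarity problem (VLCP), whose case $s=1$ is the linear complementarity problem (LCP). Monotone discretizations of Hamilton–Jacobi–Bellman equations are a standard source of (1.1). Their matrices are weakly diagonally dominant, and can be singular in the absence of discounting.

Modulus-based matrix splitting methods were introduced for the LCP by Bai [1], and their two-step form is due to Zhang [19]. For the VLCP see Mezzadri [13], He and Vong [9], and the refined analysis in [8]. Xie, Yang and Xu [18] treated the VNCP, and other iterations for it appear in [6, 17]. The closest work is that of Guo, Lu and Zheng [7], who proposed the two-step method (TMMS) for arbitrary $s$. Their Theorem 3.1 assumes $H_+$-matrices, a unique solution, $H$-splittings of $M_s$, and two chains of entrywise inequalities between the splittings.

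To our knowledge, the published theorems for modulus-based methods for (1.1) all rest on a strict contraction, and so cover only uniquely solvable problems. Convergence under solvability alone is classical for projected splitting methods for symmetric semidefinite LCPs [5, 12]. Those proofs use an objective function, which (1.1) lacks.

We prove a result of this kind for the TMMS method. We assume separable, nondecreasing Lipschitz maps $u_i$, common weak diagonal dominance of the $M_i$, and strict dominance of the pair of averaged splitting matrices; see (A1)–(A3) below. The method then converges from every initial vector exactly when (1.1) is solvable, in each of two situations.

1. The splittings and the parameter matrix satisfy the row-sum inequalities (3.1). These follow from the hypotheses of [7, Theorem 3.1], once its misprints are corrected, and they allow singular matrices.
2. The splittings are otherwise arbitrary, and the normalized parameter is at least $2500n/h^2$. Here $h$ measures the dominance of the splitting matrices, not of the $M_i$. The order $n$ is optimal.

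Section 2 puts the method in a reduced form. Section 3 contains the convergence and sharpness theorems. Examples follow in Section 4 and conclusions in Section 5.

## 2. The method

Write $M=D_M-B_M$, where $D_M$ is the diagonal part of $M$, and let $\langle M\rangle=|D_M|-|B_M|$. The all-ones vector is $e$, and $x_\pm=\max\{\pm x,0\}$. Norms and distances refer to the maximum norm. A map is nonexpansive if it is $1$-Lipschitz. We use two known results.

**Fact 2.1** (Weller; Nussbaum [14]; see [11, Chapter 4]). *Every bounded orbit of a nonexpansive self-map of $(\mathbb R^n,\|\cdot\|_\infty)$ converges to a periodic orbit.*

**Fact 2.2** (Robinson [15]). *Let $w$ be continuous and piecewise affine, with finitely many pieces, on a polyhedron, and suppose that $w^{-1}(0)\ne\emptyset$. There are $C,\lambda>0$ such that $\operatorname{dist}(y,w^{-1}(0))\le C\|w(y)\|$ whenever $\|w(y)\|\le\lambda$.*

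For matrices or vectors $Y_1,\dots,Y_s$, define the weighted average

$$\bar Y=\sum_{i=1}^{s-1}2^{-i}Y_i+2^{1-s}Y_s .$$

This is $2^{1-s}\varphi(\mathcal Y)$ in the notation of [7]. Let $M_i=F_i^{(t)}-G_i^{(t)}$ for $t=1,2$, and let $F^{(t)},G^{(t)}$ be the averages of these matrices over $i$. Fix $\sigma>0$ and a positive diagonal matrix $\Omega$.

**Method 2.1** (TMMS [7]). *Perform the following half step with $t=1,2,1,2,\dots$. Given $\hat x_1$, put $z=(|\hat x_1|+\hat x_1)/\sigma$, $\hat x_{s+1}=0$ and*

$$\hat x_j=\tfrac\sigma2\Omega^{-1}\big(r_{j-1}(z)-r_j(z)\big)+(\hat x_{j+1})_+,\qquad j=s,\dots,2 .$$

*Then solve*

$$(\Omega+F^{(t)})\hat x_1^{\rm new}=G^{(t)}\hat x_1+(\Omega-\bar M)|\hat x_1|+\Omega\sum_{j=2}^s2^{2-j}|\hat x_j|-\sigma\bar u(z). \tag{2.1}$$

As in the proofs in [7], all nonlinear terms are evaluated at the current half step; the single lagged argument in [7, (2.3)] is read as a misprint.

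Let $x_k$ be $2/\sigma$ times the value of $\hat x_1$ after $k$ half steps. The corresponding approximate solution is $z_k=(x_k)_+$. Put $F_{[k]}=F^{(1)}$ for even $k$ and $F_{[k]}=F^{(2)}$ for odd $k$, and set

$$R(z)=\min_i r_i(z),\qquad N(x)=R(x_+)-\Omega x_- .$$

The map $N$ is a scaled normal map in the sense of [16]. Its zeros correspond bijectively to the solutions of (1.1), through $z=x_+$ and $x=z-\Omega^{-1}R(z)$.

**Lemma 2.1.** *Method 2.1 is the iteration*

$$(\Omega+F_{[k]})(x_{k+1}-x_k)=-2N(x_k). \tag{2.2}$$

*Proof.* Let $m_j=\min\{r_j,\dots,r_s\}$. Downward induction gives $\Omega\hat x_j=\frac\sigma2(r_{j-1}-m_j)$, so $\Omega|\hat x_j|=\frac\sigma2(r_{j-1}+m_j-2m_{j-1})$. By telescoping, the term with the sum in (2.1) equals $\sigma(\bar r(z)-R(z))$. The right side of (2.1) is therefore $F^{(t)}\hat x_1+\Omega|\hat x_1|-\sigma R(z)$, which gives (2.2). □

## 3. Convergence analysis

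We assume throughout that the following hold for some vector $v>0$.

* **(A1)** $u_i(z)=(u_{i1}(z_1),\dots,u_{in}(z_n))^T$. Each $u_{ij}$ is nondecreasing on $[0,\infty)$ with Lipschitz constant at most $(U_i)_{jj}$, where $U_i$ is diagonal.
* **(A2)** $D_{M_i}\ge0$ and $\langle M_i\rangle v\ge0$ for all $i$.
* **(A3)** $D_{F^{(1)}},D_{F^{(2)}}\ge0$ and $(\langle F^{(1)}\rangle+\langle F^{(2)}\rangle)v>0$.

Put $O_i^{(t)}=|B_{F^{(t)}}|+|B_{F^{(t)}}-B_{M_i}|$. The first condition we consider is that, for all $i$ and $t$,

$$O_i^{(t)}v\le\min\{D_{F^{(t)}},D_{M_i}\}v,\qquad \Omega v>O_i^{(t)}v+(D_{M_i}+U_i-D_{F^{(t)}})_+v . \tag{3.1}$$

For the second, choose a positive diagonal matrix $D$ and $h\in(0,1]$ such that, for all $i$ and $t$,

$$(|M_i|+U_i)v\le Dv,\qquad |F^{(t)}|v\le Dv,\qquad(\langle F^{(1)}\rangle+\langle F^{(2)}\rangle)v\ge2hDv .$$

This is always possible by (A3). The condition is

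$$\Omega=\omega D,\qquad \omega\ge 2500\,n/h^2 . \tag{3.2}$$

Conjugation by $\operatorname{diag}(v)$ preserves the form of (1.1) and (2.2). In the lemmas and in the proof of Theorem 3.1 we therefore take $v=e$.

**Lemma 3.1.** *Under (3.1), the half step $T_t(x)=x-2(\Omega+F^{(t)})^{-1}N(x)$ is well defined and nonexpansive. There is $\gamma\in(0,1)$ such that $x\mapsto T_t(x)-\gamma|x|$ is $(1-\gamma)$-Lipschitz for $t=1,2$. If the first inequality in (3.1) is strict, both maps $T_t$ are strict contractions.*

*Proof.* Fix $t$ and a row $j$. Write $F^{(t)}=(f_{jl})$, $f=f_{jj}$, $\omega_j=\Omega_{jj}$, $m_i=(M_i)_{jj}$, $o=\sum_{l\ne j}|f_{jl}|$ and $o_i=(O_i^{(t)}e)_j$. Since $o\le o_i\le f$, the matrix $\Omega+F^{(t)}$ is strictly diagonally dominant. Row $j$ of (2.2) reads

$$(\omega_j+f)T_t(x)_j+\sum_{l\ne j}f_{jl}T_t(x)_l=\max_i\Big\{\chi_i(x_j)+2\sum_{l\ne j}(F^{(t)}-M_i)_{jl}(x_l)_+\Big\}-\sum_{l\ne j}f_{jl}|x_l|, \tag{3.3}$$

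where $\chi_i(\xi)=\omega_j|\xi|+f\xi-2m_i\xi_+-2u_{ij}(\xi_+)$.

Choose $\gamma_0>0$ so small that the second inequality in (3.1) still holds with $\omega'=\omega_j-\gamma_0$ in place of $\omega_j$. The function $\chi_i(\xi)-\gamma_0|\xi|$ has slope $f-\omega'$ for $\xi<0$. For $\xi>0$ its difference quotients lie in

$$[\,\omega'+f-2m_i-2(U_i)_{jj},\ \omega'+f-2m_i\,].$$

By (3.1), all these numbers have modulus at most $\omega'+f-2o_i$. Hence the right side of (3.3), minus $\gamma_0|x_j|$, has Lipschitz constant at most

$$(\omega'+f-2o_i)+2(o_i-o)+o=\omega'+f-o .$$

Applying this in a row where $\|T_t(x)-T_t(x')\|$ is attained shows that $T_t$ is nonexpansive. If the first inequality in (3.1) is strict, so are all the slope bounds, and $T_t$ is a strict contraction.

Returning to (3.3), we see that $(\omega_j+f)T_t(x)_j-\gamma_0|x_j|$ is $(\omega'+f)$-Lipschitz. Let $\gamma$ be the least value of $\gamma_0/(\omega_j+f)$ over $j$ and $t$. □

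Under (3.2) the half steps need not be nonexpansive, and we compare them with a projected iteration. Fix $\tau>0$ with $2\tau(|M_i|+U_i)e\le e$ for all $i$. For $y\ge0$ put

$$P(y)=(y-\tau R(y))_+,\qquad w(y)=P(y)-y=-\min\{y,\tau r_1(y),\dots,\tau r_s(y)\}.$$

By (A1) and (A2), each map $y\mapsto y-2\tau r_i(y)$ is nonexpansive. So is $2P-I$, which is the maximum of these maps and $-y$. Consequently $P$ and $w$ are nonexpansive. Define

$$S_\lambda=\{y\ge0:\|w(y)\|\le\lambda\},\qquad \Phi(y)=\int_0^\infty\operatorname{dist}(y,S_\lambda)\,d\lambda .$$

The solution set of (1.1) is $S_0$. If it is nonempty, then

$$\Phi(y)\le\|w(y)\|\operatorname{dist}(y,S_0). \tag{3.4}$$

For a sequence $a=(a_k)$ and a fixed integer $K\ge0$, write $[a]=(\sum_{k=0}^K\|a_k\|^2)^{1/2}$.

Iterating $P$ is a Krasnosel'skiĭ–Mann iteration. Its convergence and dimension-free rates are studied in [4, 10], and inexact versions in [3]. The errors arising here are not known in advance to be summable, so we need the following estimate instead.

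**Lemma 3.2.** *Let $S_0\ne\emptyset$. For any sequence $y_k\ge0$, put $w_k=w(y_k)$ and $g_k=y_{k+1}-P(y_k)$. Then, for every $K$,*

$$[w]\le\sqrt{8n\Phi(y_0)}+9n[g].$$

*Proof.* For $\lambda\ge0$ set

$$V_\lambda(k)=\max_{k\le l\le K+1}\Big\{\|y_l-y_k\|-\sum_{i=k}^{l-1}(\lambda+\|g_i\|)\Big\}.$$

If $y\in S_\lambda$, then $\|y_{i+1}-y\|\le\|y_i-y\|+\lambda+\|g_i\|$. Therefore

$$0\le V_\lambda(k)\le2\operatorname{dist}(y_k,S_\lambda). \tag{3.5}$$

Fix $k\le K$. Put $\Delta=V_\lambda(k)-V_\lambda(k+1)+2\|g_k\|$, and let $l$ attain $V_\lambda(k+1)$.

If $l=k+1$, then $V_\lambda(k+1)=0$. Using the indices $k$ and $k+1$ in $V_\lambda(k)$ gives $\Delta\ge(\|w_k\|-\lambda)_+$.

If $l>k+1$, choose a signed coordinate functional $\ell$ with $\ell(y_l-y_{k+1})=\|y_l-y_{k+1}\|$. Comparing $l$ with $l-1$ in $V_\lambda(k+1)$ gives $\ell(w_{l-1})\ge\lambda$. Using the index $l$ in $V_\lambda(k)$ gives $\Delta\ge\ell(w_k)-\lambda$. Since $I+2w$ is nonexpansive,

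$$\begin{aligned}\|y_{l-1}-y_k\|&\ge\ell(y_{l-1}-y_k)+2\ell(w_{l-1}-w_k)\\&=\|y_l-y_{k+1}\|+\ell(w_{l-1}-w_k)+\ell(g_k-g_{l-1}).\end{aligned}$$

Using the index $l-1$ in $V_\lambda(k)$ now gives $\Delta\ge\ell(w_{l-1}-w_k)\ge\lambda-\ell(w_k)$. Thus $\Delta\ge|\lambda-\ell(w_k)|$.

In both cases $\Delta\ge0$, and for $\lambda\le\|w_k\|$ we have $\Delta\ge\min_j\big|\lambda-|w_{k,j}|\big|$. The set of $\lambda$ on which this minimum is at most $\xi$ has measure at most $2n\xi$. Its integral over $[0,\|w_k\|]$ is therefore at least $\|w_k\|^2/(4n)$.

Also $\|w_{k+1}\|\le\|w(P(y_k))\|+\|g_k\|\le\|w_k\|+\|g_k\|$. By (3.5), both $V_\lambda(k)$ and $V_\lambda(k+1)$ vanish for $\lambda\ge\|w_k\|+\|g_k\|$. Hence

$$\int_0^\infty\big(V_\lambda(k)-V_\lambda(k+1)\big)d\lambda\ge\frac{\|w_k\|^2}{4n}-2\|g_k\|(\|w_k\|+\|g_k\|).$$

Summing and using (3.5), we get $[w]^2\le8n(\Phi(y_0)+[g][w]+[g]^2)$. Solving this quadratic inequality proves the lemma. □

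**Lemma 3.3.** *Let $S_0\ne\emptyset$, and let (3.2) hold with $D=I$. Put $\varepsilon=1/\omega$, $\tau=2\varepsilon$ and $\nu_k=-2\varepsilon N(x_k)$. Then $\|x_{k+1}-x_k\|\le2\|\nu_k\|$ and $\|w(z_k)\|\le\|\nu_k\|$. Moreover, there is $C=C(n,h,\omega)$ such that*

$$\sum_{l\ge k}\|\nu_l\|^2\le C\big(\|\nu_k\|^2+\Phi(z_k)\big)\qquad\text{for all }k. \tag{3.6}$$

*Proof.* Here $R$ is nonexpansive, $\|F_{[k]}\|\le1$ and $n\varepsilon\le h^2/2500$. Put

$$b_k=(x_k)_-,\qquad p_k=x_{k+1}-x_k,\qquad q_k=z_{k+1}-z_k .$$

By (2.2), $p_k=\nu_k+\eta_k$ with $\eta_k=-\varepsilon F_{[k]}p_k$. So $\|q_k\|\le\|p_k\|\le2\|\nu_k\|$ and $\|\eta_k\|\le2\varepsilon\|\nu_k\|$. Further, $w(z_k)=-\min\{z_k,2b_k-\nu_k\}$ and $\min\{z_k,2b_k\}=0$, which gives $\|w(z_k)\|\le\|\nu_k\|$.

The hypotheses are symmetric in $F^{(1)}$ and $F^{(2)}$, so it suffices to prove (3.6) for $k=0$. There is a diagonal matrix $Q_k$, with entries $\theta_{kj}\in[0,1]$, such that $b_{k+1}-b_k=-Q_kp_k$ and $q_k=(I-Q_k)p_k$. Since $\nu_k=2b_k-2\varepsilon R(z_k)$,

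$$\nu_{k+1}=(I-2Q_k)\nu_k-2Q_k\eta_k-2\varepsilon\big(R(z_{k+1})-R(z_k)\big). \tag{3.7}$$

In particular,

$$|\nu_{k+1,j}|\le|1-2\theta_{kj}|\,|\nu_{k,j}|+8\varepsilon\|\nu_k\|. \tag{3.8}$$

*Step 1: bounding $\nu$ by $q$.* The first two terms on the right of (3.7) add up to

$$(I-Q_k)\nu_k-Q_k(I-2\varepsilon F_{[k]})\nu_k+2\varepsilon Q_kF_{[k]}\eta_k .$$

Let $W_k=I-2\varepsilon\langle F_{[k]}\rangle=|I-2\varepsilon F_{[k]}|$. We have $|\nu_k|\le W_k|\nu_k|+2\varepsilon|\nu_k|$ and $(I-Q_k)|\nu_k|\le|q_k|+|\eta_k|$. It follows that

$$|\nu_{k+1}|\le W_k|\nu_k|+\big(4\varepsilon\|q_k\|+8\varepsilon^2\|\nu_k\|\big)e .$$

Apply this twice. We have $\|W_{k+1}W_k\|\le1-4\varepsilon h+4\varepsilon^2$, $\|W_{k+1}\|\le2$, $\|\nu_{k+1}\|\le2\|\nu_k\|$ and $36\varepsilon\le h$. Hence

$$\|\nu_{k+2}\|\le(1-3\varepsilon h)\|\nu_k\|+8\varepsilon\|q_k\|+4\varepsilon\|q_{k+1}\|.$$

Minkowski's inequality yields

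$$[\nu]\le\frac4h[q]+\frac{\|\nu_0\|}{\varepsilon h}. \tag{3.9}$$

*Step 2: an auxiliary sequence.* With $\xi_k=z_k-2\varepsilon R(z_k)+\eta_k$ we have $z_{k+1}=(\xi_k+b_k)_+$. Define

$$y_0=z_0,\qquad d_k=z_k-y_k,\qquad y_{k+1}=(\xi_k-(1-\varepsilon)d_k)_+ .$$

By induction, $0\le y_k\le z_k$. Put $c_k=\min\{b_k,z_{k+1}\}$. According as $b_{k,j}=0$ or $b_{k,j}>0$, we have

$$d_{k+1,j}\le(1-\varepsilon)d_{k,j},\qquad\text{or}\qquad d_{k,j}=0\ \text{ and }\ d_{k+1,j}\le c_{k,j}. \tag{3.10}$$

If $c_{k,j}>0$, then $b_{k,j}=\theta_{kj}p_{k,j}$ and $z_{k+1,j}=(1-\theta_{kj})p_{k,j}$. So in all cases $c_{k,j}^2\le\theta_{kj}(1-\theta_{kj})p_{k,j}^2$, and $\|c_k\|\le\|\nu_k\|$.

Let $a_k=\max\{(1-\varepsilon)\|d_k\|,\|\nu_k\|\}$. By (3.10), $\|d_{k+1}\|\le a_k$. Together with (3.8), this gives $a_{k+1}\le(1-\varepsilon)a_k+9\varepsilon\|\nu_k\|$. Thus $[d]\le[a]\le9[\nu]+\|\nu_0\|/\varepsilon$.

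The errors $g_k=y_{k+1}-P(y_k)$ satisfy $\|g_k\|\le3\varepsilon\|d_k\|+2\varepsilon\|\nu_k\|$. Therefore

$$[g]\le29\varepsilon[\nu]+3\|\nu_0\|. \tag{3.11}$$

*Step 3: the increments of $d$.* Square (3.8) and use $p_{k,j}^2\le\nu_{k,j}^2+5\varepsilon\|\nu_k\|^2$. This gives

$$4c_{k,j}^2\le\nu_{k,j}^2-\nu_{k+1,j}^2+22\varepsilon\|\nu_k\|^2 .$$

In either case of (3.10),

$$(d_{k+1,j}-d_{k,j})^2\le d_{k,j}^2-d_{k+1,j}^2+2c_{k,j}^2 .$$

Sum over $k$ and $j$, recalling that $d_0=0$. For $d'_k=d_{k+1}-d_k$ we obtain

$$[d']\le\sqrt n\,\|\nu_0\|+4\sqrt{n\varepsilon}\,[\nu]. \tag{3.12}$$

*Step 4: conclusion.* Since $q_k=w(y_k)+g_k+d'_k$, Lemma 3.2, (3.11) and (3.12) give

$$[q]\le\sqrt{8n\Phi(z_0)}+31n\|\nu_0\|+\big(290n\varepsilon+4\sqrt{n\varepsilon}\big)[\nu].$$

Insert this in (3.9). The coefficient of $[\nu]$ on the right is at most $0.464h+0.32<1$. Absorb this term and let $K\to\infty$. □

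Square summability does not stop the iterates from drifting along a continuum of solutions. To exclude this, we show that the gaps between the sets $S_{2^{-m}}$ are summable. Deducing finite length from such gaps is an idea from the theory of Łojasiewicz inequalities [2]. Here the summability comes from (A1) and (A2), without any analyticity.

**Lemma 3.4.** *Let $S_0\ne\emptyset$ and put $H_m=\sup\{\operatorname{dist}(y,S_{2^{-m-1}}):y\in S_{2^{-m}}\}$. There is $m_0$ such that $\sum_{m\ge m_0}H_m<\infty$, and*

$$\Phi(y)\le\sum_{i\ge m}2^{-i}H_i\qquad(y\in S_{2^{-m}},\ m\ge m_0). \tag{3.13}$$

*Proof.* Choose arbitrary points $y^m\in S_{2^{-m}}$, $m\ge1$, and put $\rho_m=\operatorname{dist}(y^m,S_{2^{-m-1}})$. We show that $\sum\rho_m<\infty$. This proves the first claim, because the points can be chosen with $\rho_m\ge\frac12\min\{H_m,1\}$.

Write $\psi_0(y)=y$ and $\psi_i(y)=\tau r_i(y)$, with linear parts $A_0=I$ and $A_i=\tau M_i$. Then $w=-\min_{0\le i\le s}\psi_i$. Let $\kappa\in(0,1]$ be a lower bound for the moduli of all nonzero entries of the $A_i$. The indices with $\rho_m\le8(2/\kappa)^n2^{-m}$ contribute a finite sum. Fix any other $m$, and write $y=y^m$, $\rho=\rho_m$ and $\lambda=2^{-m}$.

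*A resolvent step.* Let $\mu=\rho/(2\lambda)$. By the contraction principle, there is $\tilde y=\tilde y^m\ge0$ with $(1+\mu)\tilde y=y+\mu P(\tilde y)$. The vector $\delta=\tilde y-y$ satisfies

$$\delta=\mu w(\tilde y),\qquad(1+\mu)\|\delta\|\le\mu(\|\delta\|+\lambda).$$

Thus $\|\delta\|\le\rho/2$. Hence $\tilde y\notin S_{\lambda/2}$, and so $\|\delta\|>\rho/4$.

Call $j$ *large* if $|\delta_j|\ge\|\delta\|/2$. For a large $j$, let $\varsigma_j=\operatorname{sign}\delta_j$. Let $i(j)$ attain $\min_i(\psi_i)_j$ at $\tilde y$ if $\varsigma_j=1$, and at $y$ if $\varsigma_j=-1$. Put $\pi_j=\varsigma_j(\psi_{i(j)})_j$ and $a_{jl}=(A_{i(j)})_{jl}$. For either sign,

$$\pi_j(\tilde y)\le-\varsigma_jw_j(\tilde y)<-\lambda/4,\qquad\pi_j(y)\ge-\varsigma_jw_j(y)\ge-\lambda . \tag{3.14}$$

*A closed set of rows.* By (A1), (A2) and (3.14),

$$\lambda\ge\pi_j(\tilde y)-\pi_j(y)\ge\sum_{l\ne j}|a_{jl}|\big(|\delta_j|+\varsigma_j\operatorname{sign}(a_{jl})\delta_l\big).$$

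Since $\sum_{l\ne j}|a_{jl}|\le1$, every $l\ne j$ with $a_{jl}\ne0$ satisfies

$$0\le\|\delta\|+\varsigma_j\operatorname{sign}(a_{jl})\delta_l\le(\lambda+\|\delta\|-|\delta_j|)/\kappa. \tag{3.15}$$

Start at a coordinate attaining $\|\delta\|$ and follow such edges $j\to l$. By induction, after $p\le n$ edges the middle term of (3.15) is at most $(2/\kappa)^p\lambda<\|\delta\|/2$. We thus obtain a nonempty set $J$ of large coordinates such that

$$j\in J,\ l\ne j,\ a_{jl}\ne0\quad\Longrightarrow\quad l\in J\ \text{ and }\ \varsigma_j\varsigma_la_{jl}<0 .$$

This implies a comparison principle for $\xi,\xi'\ge0$:

$$\pi_j(\xi)<\pi_j(\xi')\ \text{ for all }j\in J\quad\Longrightarrow\quad\varsigma_j\xi_j<\varsigma_j\xi'_j\ \text{ for all }j\in J. \tag{3.16}$$

Indeed, if $\max_{j\in J}\varsigma_j(\xi_j-\xi'_j)\ge0$, then (A1) and (A2) give $\pi_j(\xi)\ge\pi_j(\xi')$ at a maximizing $j$.

*Summation.* Group the indices $m$ by their parity and by the data $(J,(\varsigma_j,i(j))_{j\in J})$. There are finitely many groups. If $m<m'$ lie in one group, then $m'\ge m+2$, so (3.14) gives $\pi_j(\tilde y^m)<\pi_j(y^{m'})$ on $J$. By (3.16), for each $j\in J$ the intervals

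$$[\varsigma_jy^m_j,\ \varsigma_j\tilde y^m_j]$$

of this group are disjoint and move to the right as $m$ increases. Their lengths exceed $\rho_m/8$.

If some $\varsigma_j=-1$, the intervals for this $j$ are bounded above by $0$. Otherwise take $z^*\in S_0$. Then $\pi_j(z^*)\ge0>\pi_j(\tilde y^m)$ on $J$, and (3.16) bounds the intervals above by $z_j^*$. In both cases the group contributes a finite sum.

Finally, let $y\in S_{2^{-m}}$. For $\lambda\ge2^{-m}$ we have $\operatorname{dist}(y,S_\lambda)=0$. For $2^{-l}\le\lambda<2^{-l+1}$ with $l>m$, successive nearest points give $\operatorname{dist}(y,S_\lambda)\le\sum_{i=m}^{l-1}H_i$. Integration yields (3.13). □

Let $\operatorname{res}_k=\|\min\{z_k,r_1(z_k),\dots,r_s(z_k)\}\|$.

**Theorem 3.1.** *Assume (A1)–(A3), and either (3.1) or (3.2). Then Method 2.1 is well defined. If (1.1) is solvable, then for every initial vector $x_k$ converges and $z_k$ tends to a solution. If (1.1) is not solvable, $x_k$ converges for no initial vector. In addition:*

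*(i) If (3.1) holds with its first inequality strict, then (1.1) has exactly one solution and the convergence is linear.*

*(ii) If (3.2) holds and (1.1) is solvable, then*

$$\sum_k\big(\|x_{k+1}-x_k\|+\operatorname{res}_k\big)<\infty,\qquad\text{and hence}\qquad\min_{l\le k}\operatorname{res}_l=o(1/k).$$

*(iii) In (ii), the convergence is R-linear if all $u_{ij}$ are piecewise affine with finitely many pieces, or if $\langle M_i\rangle v>0$ for all $i$. In the latter case (1.1) automatically has exactly one solution.*

*Proof.* By (2.2), a limit of $x_k$ is a zero of $N$. So convergence implies solvability.

**Case 1.** Suppose that (3.1) holds. The fixed points of each $T_t$ are the zeros of $N$, so (i) follows from Lemma 3.1.

In general, let $z^*$ be a solution and $x^*$ the corresponding zero of $N$. The nonexpansive map $T_2T_1$ fixes $x^*$. By Fact 2.1, $x_k$ approaches a periodic trajectory $(\xi_k)$ of (2.2). We must show that this trajectory is constant. Suppose it is not.

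We may assume that no coordinate of $\xi_k$ is constant. To see this, freeze the constant coordinates. The others obey (2.2) for a smaller VNCP, with principal submatrices and with the $u_i$ shifted by constants. It inherits (A1)–(A3) and (3.1). Its projected map is obtained from $P$ by freezing the same coordinates. Since $P$ is nonexpansive and fixes $z^*$, this map preserves the nonnegative part of every sufficiently large ball about the restriction of $z^*$. By Brouwer's theorem the smaller VNCP is solvable. We pass to it, keeping the notation $z^*,x^*$ for one of its solutions.

Put $\delta_k=\xi_k-x^*$. The norms $\|\delta_k\|$ are nonincreasing and periodic, so they equal a constant $\rho>0$. By Lemma 3.1, $|\delta_{k+1,j}|=\rho$ forces

$$\delta_{k+1,j}=|\xi_{k,j}|-|x_j^*|\qquad\text{and}\qquad|\delta_{k,j}|=\rho. \tag{3.17}$$

By periodicity, the set $J=\{j:|\delta_{k,j}|=\rho\}$ does not depend on $k$.

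Let $j\in J$. Since $\delta_{k,j}$ is periodic and not constant, it passes from $\rho$ to $-\rho$ at some step. Then (3.17) gives $|x_j^*+\rho|=|x_j^*|-\rho$, that is, $x_j^*\le-\rho$. Hence $\xi_{k,j}\le0$ for all $k$. As this holds for every $j\in J$, we have $\|(\xi_k)_+-z^*\|<\rho$ for all $k$.

Now subtract (3.3) at $x^*$ from (3.3) at $\xi_k$, in a row $j\in J$. By (3.17), $\chi_i(\xi_{k,j})-\chi_i(x_j^*)=(\omega_j-f)\delta_{k+1,j}$ for every $i$. Since $o\le o_i\le f$, we obtain

$$2f\rho\le2o\rho+2(f-o)\|(\xi_k)_+-z^*\| .$$

Thus $f=o$. This holds for both values of $t$, contradicting (A3).

**Case 2.** Suppose that (3.2) holds. Multiplying $M_i$, $u_i$, the splittings and $\Omega$ on the left by $D^{-1}$ changes neither the iterates nor the solutions. So let $D=I$. Then $\Omega+F^{(t)}$ is nonsingular, because $\|F^{(t)}\|\le1<\omega$.

Assume that $S_0\ne\emptyset$. Lemma 3.3 shows that $\nu_k\to0$. For $m\ge m_0$ let

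$$I_m=\{k:2^{-m-1}<\|\nu_k\|\le2^{-m}\}.$$

If $I_m$ is nonempty and $k$ is its first element, then $z_k\in S_{2^{-m}}$. By (3.6) and (3.13),

$$\sum_{l\in I_m}\|\nu_l\|\le2^{m+1}\sum_{l\ge k}\|\nu_l\|^2\le2C\Big(2^{-m}+\sum_{i\ge m}2^{m-i}H_i\Big).$$

The right side is summable over $m\ge m_0$, so $\sum_k\|\nu_k\|<\infty$. By Lemma 3.3, both $\|x_{k+1}-x_k\|$ and $\operatorname{res}_k$ are at most constant multiples of $\|\nu_k\|$. This proves convergence and (ii).

If $\langle M_i\rangle e>0$ for all $i$, then $P$ is a strict contraction. So there is exactly one solution, and $\operatorname{dist}(z_k,S_0)\le C'\|w(z_k)\|$. In the piecewise affine case, the same bound holds for large $k$ by Fact 2.2. By (3.4) and (3.6), the tails $E_k=\sum_{l\ge k}\|\nu_l\|^2$ then satisfy $E_k\le C''(E_k-E_{k+1})$ for large $k$. They decay geometrically, which proves (iii). □

**Remark 3.1.** Part (i) contains [7, Theorem 3.1]. We read that theorem as its proof requires: the left side of its (3.8) involves $G_{j-1}^{(t)}$, the sum defining $\Theta$ starts at $j=1$, and $\mathcal D_{\mathcal M}^{(t)}$ consists of the diagonals of the $F_i^{(t)}$. Take $v=\Lambda e$, with $\Lambda$ as in [7].

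Drop the index $t$, and put $\hat F_s=F_s$ and $\hat F_j=(F_j+\hat F_{j+1})/2$, so that $\hat F_1=F$. Hypothesis (3.4) of [7] says that $\langle F_j\rangle\ge\langle\hat F_{j+1}\rangle$. The diagonals are positive, and $|a+b|+|a-b|=2\max\{|a|,|b|\}$. Hence

$$\langle\hat F_j\rangle-\langle\hat F_{j+1}\rangle=|\hat F_j-\hat F_{j+1}|=|\hat F_j-F_j|.$$

Telescoping gives $\langle F\rangle-|F-F_i|\ge\langle F_s\rangle$. Hypothesis (3.8) of [7] gives $|G_i|\le|G_s|$ by downward induction. With $Z=\langle F_s\rangle-|G_s|$, it follows that

$$D_F-|D_F-D_{M_i}|-O_i=\langle F\rangle-|F-M_i|\ge Z .$$

Since $Zv>0$ is assumed in [7], we obtain (A2), (A3) and the strict form of the first inequality in (3.1). The second inequality holds as soon as $\Omega v>(D_F+U_i-Z)v$ for each $i$. Each of the conditions (3.9) and (3.10) of [7] implies the stronger bound $\Omega v>(D_F+\sum_iU_i-Z)v$.

We next specialize to the two-step accelerated overrelaxation (TMAOR) method. Let $L_i$ and $L_i'$ be the strictly lower and upper triangular parts of $B_{M_i}$, and take

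$$F_i^{(1)}=(D_{M_i}-\beta L_i)/\alpha,\qquad F_i^{(2)}=(D_{M_i}-\beta L_i')/\alpha .$$

The two-step Gauss–Seidel (TMGS) method is the case $\alpha=\beta=1$.

**Theorem 3.2.** *Assume (A1) and (A2). Let $\bar M$ have a positive diagonal, and let $\alpha>0$. If (1.1) is solvable, the TMAOR method converges to a solution from every initial vector in each of the following cases:*

*(a) $0\le\beta\le\alpha\le1$ and, for all $i$, $(\langle\bar M\rangle-|\bar M-M_i|)v\ge0$ and $\Omega v>(D_{\bar M}+U_i)v$;*

*(b) $|\beta|<2$ and $\Omega$ satisfies (3.2).*

*Proof.* Averaging (A2) gives $|B_{\bar M}|v\le D_{\bar M}v$. Hence

$$(\langle F^{(1)}\rangle+\langle F^{(2)}\rangle)v\ge\alpha^{-1}(2-|\beta|)D_{\bar M}v>0 .$$

So (A3) holds, and (b) follows from Theorem 3.1.

In case (a), $D_{F^{(t)}}\ge D_{\bar M}$ and $|B_{F^{(t)}}|+|B_{F^{(t)}}-B_{\bar M}|=|B_{\bar M}|$. Therefore

$$O_i^{(t)}v\le(|B_{\bar M}|+|B_{\bar M}-B_{M_i}|)v\le(D_{\bar M}-|D_{\bar M}-D_{M_i}|)v .$$

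Both inequalities in (3.1) follow. □

The last theorem shows that the factor $n$ in (3.2) cannot be replaced by $o(n)$.

**Theorem 3.3.** *Let $n\ge300$ be a multiple of $8$. There is a VLCP with $s=2$, whose matrices are strictly diagonally dominant $M$-matrices with unit diagonal, on which the TMGS method with $\Omega=\omega I$ behaves as follows. If $\omega\ge80000n$, it converges for every initial vector. If $5\le\omega\le n/60$, it fails to converge for almost every initial vector.*

*Proof.* Let $C$ be the cyclic permutation matrix of order $n/2$. For $0<\rho\le1$ put

$$M_1=I-\rho\begin{pmatrix}0&C\\C&0\end{pmatrix},\quad M_2=I-\rho\begin{pmatrix}0&C^{-n/8}\\C^{-n/8}&0\end{pmatrix},\quad u_1=-M_1e,\quad u_2=e-M_2e .$$

For $\rho<1$, Theorem 3.1 applies with $v=e$, $D=2I$ and $h=1/4$. It gives the first claim and shows that $x^*=e$ is the only zero of $N$.

Near $e$ we have $N(x)=M_1(x-e)$. The error of a full step is thus multiplied by $Y_2Y_1$, where $Y_t=I-2(\Omega+F^{(t)})^{-1}M_1$.

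Let $5\le\omega\le n/60$, and first take $\rho=1$. Put

$$\theta=4\pi/n,\quad\zeta=\exp(\mathrm i\theta),\quad c=(\zeta-\mathrm i)/2,\quad a=\omega+1,\quad b=\omega-1 .$$

The eigenvector of $C$ for $\zeta$ determines a two-dimensional invariant subspace, on which

$$Y_1=\begin{pmatrix}a&0\\-c&a\end{pmatrix}^{-1}\begin{pmatrix}b&2\zeta\\2\zeta-c&b\end{pmatrix},\qquad Y_2=\Pi Y_1\Pi,\qquad\Pi=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

So $Y_2Y_1=(\Pi Y_1)^2$ there. The eigenvalues $\mu$ of $\Pi Y_1$ solve

$$a^2\mu^2-(4a\zeta-2c)\mu+4\zeta^2-2\zeta c-b^2=0 .$$

That is, $a^2\mu=2a\zeta-c+X$, where $X^2=(ab+\zeta c)^2+c^2(1-\zeta^2)$. Choose the root $X$ with $|X+ab+\zeta c|\ge|ab+\zeta c|$. Then

$$|a^2(\mu-1)-(2a+c)(\zeta-1)|=|X-ab-\zeta c|\le\frac{2\theta}{\omega^2-2}<\frac\theta{10}.$$

We have $\operatorname{Re}\,2a(\zeta-1)\ge-a\theta^2$ and

$$\operatorname{Re}\,c(\zeta-1)=\tfrac12(\cos2\theta-\cos\theta+\sin\theta)\ge\theta/2-\theta^2 .$$

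Since $(\omega+2)\theta<0.3$, it follows that

$$a^2(\operatorname{Re}\mu-1)\ge\theta\big(0.4-(\omega+2)\theta\big)>0 .$$

Thus $Y_2Y_1$ has spectral radius greater than one. By continuity and compactness, this remains true on the whole interval $5\le\omega\le n/60$ for some fixed $\rho<1$.

For this $\rho$, a convergent trajectory must eventually have $x_{2k}-e$ in the stable subspace of $Y_2Y_1$, which is a null set. Each half step is piecewise affine, with linear parts

$$(\Omega+F^{(t)})^{-1}\big(F^{(t)}+\Omega(2E-I)-2AE\big).$$

Here $E$ is a diagonal $0$–$1$ matrix, and each row of $A$ is the corresponding row of $M_1$ or $M_2$. The second factor has diagonal entries $\pm(\omega-1)$ and off-diagonal absolute row sums at most $3$, so it is nonsingular. Preimages of null sets are therefore null. The initial vectors that give convergence lie in a countable union of null sets. □

## 4. Examples

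The following examples are analytical and involve no numerical experiments.

**Example 4.1** (A continuum of solutions). Let $B\ge0$ have zero diagonal and satisfy $Be=e$, and let $|B'|\le B$. For $p>1$ put

$$M_1=I-B,\qquad M_2=I-B',\qquad u_{ij}(\xi)=\tfrac1p\min\{(\xi-1)_+,1\}^p .$$

The matrix $M_1$ is singular, and $\xi e$ solves (1.1) for every $\xi\in[0,1]$. No strict contraction argument can apply. However, $U_i=I$ and $\langle\bar M\rangle-|\bar M-M_i|=I-B$. By Theorem 3.2(a), the TMGS method converges from every initial vector for $\Omega=\omega I$ with $\omega>2$.

**Example 4.2** (Sublinear convergence). In Example 4.1 take $\alpha=1$, $\beta=0$, $\omega>2$ and $x_0=2e$. Then $x_k=(1+\xi_k)e$, where

$$\xi_{k+1}=\xi_k-\frac{2\xi_k^p}{p(\omega+1)} .$$

So $\xi_k$ has order $k^{-1/(p-1)}$, and $\operatorname{res}_k$ has order $k^{-p/(p-1)}$. Since $p$ is arbitrary, the bound $o(1/k)$ in Theorem 3.1(ii) cannot be replaced by $O(k^{-1-\delta})$ for any fixed $\delta>0$.

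**Example 4.3** (Unordered splittings). Let $M_1$ and $M_2$ be the five-point Dirichlet discretizations of $-0.002\partial_{xx}-0.001\partial_{yy}$ and $-0.001\Delta$, the principal parts in [7, Example 4.3]. The matrix $M_1$ has the larger diagonal, and also the larger off-diagonal moduli in the $x$-direction. For $\beta\ne0$, hypothesis (3.4) of [7] therefore fails under either numbering of the matrices.

Here (A2) holds with $v=e$ on every mesh. So Theorem 3.2(b) applies to every solvable problem with these matrices that satisfies (A1). The parameter it requires is much larger than the one used in the experiments of [7].

## 5. Conclusions

Under (A1)–(A3) and either (3.1) or (3.2), solvability of the VNCP is necessary and sufficient for convergence of the TMMS method. Condition (3.1) extends the theorem of [7] to singular matrices, nonsmooth terms and nonunique solutions, with a parameter range at least as large. Condition (3.2) also removes the compatibility requirement on the splittings, and its dependence on $n$ has the optimal order.

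The bound (3.2) is a worst-case guarantee with an unoptimized constant, and is not meant as a practical choice of parameter. We have not determined the optimal dependence on $h$, nor a rate under (3.1) when its first inequality is not strict.
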